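# Bounds on the capacity of the Blume-Emery-Griffiths perceptron with optimally chosen inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the Blume-Emery-Griffiths perceptron at zero stability is studied when the ternary inputs may be chosen in advance, while the outputs remain independent with activity $a$. The maximal capacity is proved to be $2/a$ for $3/4\le a<1$, and to lie between $1/a+1/(2-a)$ and $1/a+1/(1-a)$ for $a\le1/2$. For uniform outputs it lies between $21/8$ and $3$, against the replica-symmetric value $2.24$ for independent inputs. The inputs can be taken asymptotically uncorrelated to every fixed order. The analysis includes a sharp extension of Cover's capacity to biased outputs: the maximal capacity of a two-state perceptron is exactly $1/[2a(1-a)]$.

## I. Introduction.

The Blume-Emery-Griffiths (BEG) network is a three-state memory with bilinear and biquadratic couplings [1]. Bollé, Pérez Castillo and Shim [2] introduced the corresponding perceptron and computed its capacity for independent patterns by Gardner's replica method [3]. For uniform patterns they found $2.24$, to be compared with $1.5$ for the $Q=3$ Ising perceptron and $2.40$ for the clock and Potts perceptrons. They took this as evidence that the advantage over the Ising model is intrinsic. The calculation was later extended to diluted couplings [4].

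One may ask how much of such a number belongs to the architecture and how much to the inputs. For two unbiased output states Cover's theorem [5] gives the answer: all inputs in general position have capacity $2$, and no inputs do better. We show that the BEG perceptron behaves differently, even for uniform outputs, and we bound the possible gain from both sides. The bounds coincide at high activity. At low activity they exceed the formula of [2] by a diverging factor and differ from each other by $1/2+O(a)$.

The closest earlier work is geometric. Polynomial inputs underlie the cyclic polytopes [6] and have been used to count partitions into several classes [7]. For two output states and real inputs, the leading behaviour $1/(2a)$ as $a\to0$ can be read off from [6] and the Clarkson-Shor bound [8]. The count of regions in [9] gives our upper bound for uniform outputs.

Our upper bounds combine the leave-one-out argument of linear programming [10] with reversal of the objective, the device behind the upper bound theorem [11] and its versions for levels in arrangements [12,13]. Wagner's estimates [13] may well give another proof of the two-state upper bound. We have not found in the literature the exact two-state capacity, the BEG lower bounds, or their realization by asymptotically uncorrelated ternary patterns.

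Section II defines the problem and states the results. Section III contains the constructions and Section IV the upper bounds. Section V lists what remains open. Two longer proofs and an estimate of the replica formula are placed in the appendices.

## II. The BEG perceptron with chosen inputs.

Fix $0<a<1$. The outputs $\xi_0^\mu$, $\mu=1,\dots,p$, are independent with law
$$\pi(\pm1)=a/2,\qquad \pi(0)=1-a.$$
The inputs $\xi_j^\mu\in\{-1,0,1\}$, $j=1,\dots,N$, are fixed *before* the outputs are drawn. The local fields are
$$h^\mu=\frac1{\sqrt N}\sum_jJ_j\xi_j^\mu,\qquad \theta^\mu=\frac1{\sqrt N}\sum_jK_j(\xi_j^\mu)^2,$$
with $\mathbf J\cdot\mathbf J=\mathbf K\cdot\mathbf K=N$, as in [2].

We work at stability $\kappa=0$. Pattern $\mu$ is stored when $\xi_0^\mu$ is the unique minimizer of $-sh^\mu-s^2\theta^\mu$, that is,
$$\begin{cases}\xi_0^\mu h^\mu>0\ \text{ and }\ \xi_0^\mu h^\mu+\theta^\mu>0,&\xi_0^\mu\ne0,\\ |h^\mu|+\theta^\mu<0,&\xi_0^\mu=0.\end{cases}\tag{1}$$

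A sequence of input arrays with $p/N\to\alpha$ *attains* the load $\alpha$ if, with probability tending to one, some couplings store all $p$ patterns. Let $\alpha_{\max}(a)$ be the supremum of the attainable loads.

The inputs are *asymptotically uncorrelated* if, for every fixed $r$ and all $s_1,\dots,s_r$,
$$\frac1N\#\{j:\ \xi_j^{\mu_1}=s_1,\dots,\xi_j^{\mu_r}=s_r\}\longrightarrow\pi(s_1)\cdots\pi(s_r)\tag{2}$$
uniformly over distinct $\mu_1,\dots,\mu_r$. The activities and all overlaps of fixed order then have the same limits as for the independent patterns of [2].

**Theorem 1.** *One has $\alpha_-\le\alpha_{\max}\le\alpha_+$, where*

| activity | $\alpha_-$ | $\alpha_+$ |
|---|---|---|
| $0<a\le\frac12$ | $\dfrac1a+\dfrac1{2-a}$ | $\dfrac1a+\dfrac1{1-a}$ |
| $\frac12\le a\le\frac34$ | $\dfrac{1+2a}{a(2-a)}$ | $\dfrac2a$ |
| $\frac34\le a<1$ | $\dfrac2a$ | $\dfrac2a$ |

*Every load below $\alpha_{\max}$ is attained by asymptotically uncorrelated inputs.*

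The biquadratic field by itself is a two-state perceptron, which has to separate active from inactive outputs. For that problem the answer is exact at every activity.

**Theorem 2.** *Consider a two-state perceptron with $N$ couplings and an adjustable threshold, whose outputs are independent and positive with probability $a$. No real inputs attain a load above*
$$\frac1{2a(1-a)}.$$
*Every smaller load is attained, without threshold, by the $0/1$ inputs $(\xi_j^\mu)^2$ of asymptotically uncorrelated arrays.*

To compare models, define a *linear three-state perceptron with $D$ parameters* as any family of affine functions $\epsilon_\mu(s|w)$ of $w\in\mathbb R^D$. It stores pattern $\mu$ if $\xi_0^\mu$ is the unique minimizer over $s$. This class contains the $Q=3$ Ising perceptron, with $D=N+O(1)$, and the BEG perceptron, with $D=2N$, for arbitrary inputs. Let $c(a)$ be the supremum of the attainable limits of $p/D$ in this class.

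**Theorem 3.** *For $a\ge2/3$ one has $c(a)=2/(2-a)$. For $a\le2/3$,*
$$\frac1{2a}+\frac1{2-a}\ \le\ c(a)\ \le\ \min\left\{\frac1a,\ \frac1{2a(1-a)}\right\}.$$

## III. Construction of the inputs.

The inputs matter only through the spaces of field vectors $(h^\mu)$ and $(\theta^\mu)$ that they generate. These spaces appear strongly restricted, since one is spanned by ternary vectors and the other by their squares. Asymptotically the restriction costs nothing.

Call $\delta>0$ *sufficient* if for every $\varepsilon>0$ there are an integer $m$ and subspaces $V_J,V_K\subset\mathbb R^m$ with two properties:

- each has dimension at most $(\delta+\varepsilon)m$;
- for $m$ random outputs, some $h\in V_J$ and $\theta\in V_K$ satisfy (1) with probability at least $1-\varepsilon$.

**Proposition 1.** *If $\delta$ is sufficient, every load $\alpha<1/\delta$ is attained by asymptotically uncorrelated ternary inputs. The same holds if (1) is replaced throughout by the condition that $\theta^\mu>0$ for $\xi_0^\mu\neq0$ and $\theta^\mu<0$ for $\xi_0^\mu=0$.*

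The proof is in Appendix A. Our subspaces will consist of polynomials evaluated at the points $1,\dots,m$.

**Lemma 1.** *Let each of the points $t_1<\dots<t_m$ independently request a positive value with probability $q_+<1$, a negative value with probability $q_-<1$, and the value zero otherwise. With probability tending to one, all requests are met by a polynomial of degree at most $(\rho+o(1))m$, where*
$$\rho(q_+,q_-)=\frac{2(1-q_+)(1-q_-)}{2-q_+-q_-}.$$

*Proof.* Scan the points from left to right, keeping a current sign that starts as $+$. Whenever a request differs from the current sign, mark the point and reverse the current sign.

The polynomial $f_0(t)=\prod_{\text{marked}}(t_\mu-t)$ has the requested sign at every unmarked point. Let $f_1$ have smaller degree and take the requested values $0,\pm1$ at the marked points. Then $f_0+\eta f_1$ meets all requests for small $\eta>0$.

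The gaps between marks are independent geometric variables, with means alternately $1/(1-q_+)$ and $1/(1-q_-)$. The law of large numbers gives the degree. ∎

In particular $\rho(q,1-q)=2q(1-q)$. We use three schemes, recording for each the dimensions $(d_J,d_K)$ of $V_J$ and $V_K$ per pattern.

**(i) Fields of comparable size.** Choose a polynomial $u_+$ that is positive where the output is $+1$ and negative at all other points. Choose $u_-$ likewise for the output $-1$. Put $h=(u_+-u_-)/2$ and $\theta=(u_++u_-)/2$. Since $\theta\pm h=u_\pm$, condition (1) holds. Thus
$$d_J=d_K=a(2-a)/2.$$

**(ii) Dominant biquadratic field.** Let $\theta$ be positive at the active outputs and negative at the others. Let $h$ have the correct sign at the $(a+o(1))m$ active outputs, whose signs are unbiased. Multiplying $\theta$ by a large constant gives (1). Thus
$$(d_J,d_K)=\big(a/2,\ 2a(1-a)\big).$$

**(iii) Dominant bilinear field.** Let $h$ have the sign of the output, and vanish at the inactive outputs. Let $\theta$ be a small negative constant. Then (1) holds, with
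$$(d_J,d_K)=(1-a/2,\ 0).$$

*Lower bounds in Theorem 1.* By Proposition 1, scheme (i) gives the first row of the table. For $a\ge3/4$ one has $2a(1-a)\le a/2$, so scheme (ii) gives the last row.

For $a\le3/4$, take a direct sum, using (iii) on a fraction $\lambda$ of the patterns and (ii) on the rest. Then
$$d_J=\frac a2+\lambda(1-a),\qquad d_K=2a(1-a)(1-\lambda).$$
For
$$\lambda=\frac{a(3-4a)}{2(1-a)(1+2a)}\in[0,1]$$
both equal $a(2-a)/(1+2a)$, which gives the middle row.

Finally, if any inputs attain a load $\alpha'$, then $1/\alpha'$ is sufficient. Proposition 1 then gives the last assertion of the theorem. ∎

*Lower bounds in Theorems 2 and 3.* For Theorem 2, apply the second form of Proposition 1 to the field $\theta$ of scheme (ii).

For Theorem 3, use the Ising energy $-sh+s^2$ with a polynomial field $h$, multiplied by a large constant. Lemma 1 gives $D/p\to\rho(a/2,a/2)=1-a/2$. For $a<2/3$, relabel the states so that the output $0$ occupies an outer plateau of the gain function. This gives $D/p\to\rho(1-a,a/2)=2a(2-a)/(2+a)$. ∎

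For uniform outputs $\lambda=1/7$, and the capacity is at least $21/8=2.625$. This exceeds both values $2.24$ and $2.40$ quoted in [2], although the inputs satisfy (2).

The gain is larger at small activity. The information content per neuron used in [2] is
$$I=-\frac{\alpha}{\ln3}\left[a\ln\frac a2+(1-a)\ln(1-a)\right].$$
For the replica-symmetric capacity it stays bounded as $a\to0$ (Appendix C). By Theorem 1, its supremum over the inputs is
$$I_{\max}(a)=\log_3(2e/a)+o(1).$$

## IV. Upper bounds for arbitrary inputs.

We begin with the standard leave-one-out bound.

**Lemma 2.** *Let $\Omega_\mu(s)\subset\mathbb R^D$ be closed polyhedra. Suppose that $\Pr[w\notin\Omega_\mu(\xi_0^\mu)]\ge q$ for every $w$ and $\mu$. If $\bigcap_\mu\Omega_\mu(\xi_0^\mu)$ is empty with probability $\varepsilon$, then $p(q-\varepsilon)\le D$.*

*Proof.* Let $v$ be the point of least norm in the intersection. Let $v^\mu$ be the corresponding point when pattern $\mu$ is omitted. Either is set to $0$ if it does not exist.

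When the intersection is nonempty, the optimality conditions and Carathéodory's theorem show that $v$ is determined by at most $D$ inequalities. Hence $v^\mu\ne v$ for at most $D$ indices.

The point $v^\mu$ is independent of $\xi_0^\mu$. So with probability at least $q-\varepsilon$, the intersection is nonempty and $v^\mu\notin\Omega_\mu(\xi_0^\mu)$, which forces $v^\mu\neq v$. Summing over $\mu$ proves the claim. ∎

At small activity this charges one parameter for each active output. The next inequality, proved in Appendix B, shows that asymptotically two are needed.

**Proposition 2.** *Let $\ell_1,\dots,\ell_p$ be affine functions on $\mathbb R^D$. Let the signs $\sigma_\mu$ be independent and positive with probability $a$. If the system $\sigma_\mu\ell_\mu(w)>0$, $\mu=1,\dots,p$, is unsolvable with probability $\varepsilon$, then*
$$2p\,[a(1-a)-\varepsilon]\le D+\tfrac12\ln(2D+2).\tag{3}$$

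Taking $D=N+1$ completes the proof of Theorem 2.

*Upper bounds in Theorem 3.* Define $\Omega_\mu(s)$ by $\epsilon_\mu(s|w)\le\epsilon_\mu(s'|w)-\eta$ for both $s'\ne s$. There are finitely many output vectors, so for small $\eta>0$ every storable one gives a nonempty intersection. The three polyhedra of a pattern are disjoint. Lemma 2 therefore applies with
$$q=1-\max_s\pi(s)=\min\{a,\ 1-a/2\}.$$
This gives $c\le1/a$ for $a\le2/3$, and $c\le2/(2-a)$ for $a\ge2/3$.

Next, write $\xi_0^\mu=s_\mu(1+\sigma_\mu)/2$, with independent unbiased signs $s_\mu$ and with $\sigma_\mu$ as in Proposition 2. Condition on all the $s_\mu$ and put
$$\ell_\mu(w)=\epsilon_\mu(0|w)-\epsilon_\mu(s_\mu|w).$$
Storage implies $\sigma_\mu\ell_\mu(w)>0$ for every $\mu$. Apply (3) and average over the $s_\mu$. This gives $c\le1/[2a(1-a)]$ for every $a$. ∎

*Upper bounds in Theorem 1.* The last bound with $D=2N$ gives $\alpha_{\max}\le1/[a(1-a)]$.

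For the other bound, apply Lemma 2 to $\mathbf J\in\mathbb R^N$ alone, with $\Omega_\mu(\pm1)=\{\pm h^\mu\ge1\}$ and $\Omega_\mu(0)=\mathbb R^N$. Any solution of (1) can be rescaled to lie in the intersection, and one may take $q=a/2$. Hence $\alpha_{\max}\le2/a$, which is Cover's bound for the active patterns. ∎

These bounds make the comparison in [2] precise. At every activity,
$$\alpha_-\ge\frac{2}{a(2-a)}>\max\left\{\frac1a,\frac2{2-a}\right\}\ge c(a).$$
Thus the BEG perceptron with suitable inputs stores more patterns per input neuron than the $Q=3$ Ising perceptron can with any inputs. Per adjustable parameter, however, the Ising perceptron with suitable real inputs is optimal in the whole linear class when $a\ge2/3$.

## V. Concluding remarks.

The capacity found in [2] can be exceeded by inputs whose activities and overlaps of fixed order agree asymptotically with those of independent patterns. The possible gain is determined exactly for $a\ge3/4$. In the sparse limit the maximal information content is determined up to $o(1)$.

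We have not determined $\alpha_{\max}$ for $a<3/4$. The ratio $\alpha_+/\alpha_-$ is largest at $a=1/2$, where it equals $3/2$. Theorem 3 gives $2c(a)=1/a+1+O(a)$, so lowering the constant term of $\alpha_+$ would require more about the BEG model than its number of couplings. All our results concern zero stability, and no claim is made about basins of attraction.

## Appendix A: Realization by ternary inputs.

We prove Proposition 1. The proof uses only that the storage condition for each output is a nonempty open cone in the $(h,\theta)$ plane, so it covers both forms. Fix $\varepsilon>0$ with $\alpha(\delta+4\varepsilon)<1$, and take the corresponding $m$, $V_J$ and $V_K$.

**Bounded integer matrices.** The inequalities are strict and there are finitely many output vectors. After a small perturbation we may therefore assume that $V_J$ and $V_K$ have integer bases.

For large $M$, form two matrices with $M$ rows from $\lfloor M/m\rfloor$ block-diagonal copies of these bases, leaving the remaining rows zero. Append the same $\lceil3\varepsilon M\rceil$ columns of random signs to both, and pad with zero columns to equal width. This gives $M\times d$ integer matrices $X$ and $Y$ with $d\le(\delta+4\varepsilon)M+1$. Their entries are bounded in absolute value by an integer $b\ge1$ independent of $M$.

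Call a row bad if it lies in no block, or in a block whose outputs cannot be stored. With probability tending to one there are at most $2\varepsilon M$ bad rows. An $i$-dimensional subspace contains at most $2^i$ sign vectors. Hence the bad rows of the sign matrix are then linearly independent, except with probability $O(2^{-\varepsilon M})$.

When they are independent, the sign columns can produce any desired fields on the bad rows. Adding large multiples of the solutions of the good blocks then stores all $M$ outputs. By averaging, we can fix the signs so that the column spaces of $X$ and $Y$ fail with probability $\varepsilon_M\to0$.

For $1\le i\le M$ define the nonnegative integers
$$n^\pm_{i0}=1,\qquad n^\pm_{ij}=Y_{ij}+2b\pm X_{ij}\quad(1\le j\le d).$$
The column space of $n^+-n^-$ contains that of $X$, and the column space of $n^++n^-$ contains that of $Y$. Also $n^+_{ij}+n^-_{ij}\le k:=6b$.

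**The patterns.** Let $g$ be a large integer, $n=g^2$ and $U=\{1,\dots,n\}^{gk}$. Divide the coordinates of $U$ into $g$ groups of size $k$. Put $M=\lceil\alpha N/|U|\rceil$, and label the $p=M|U|$ patterns by pairs $(i,u)$ with $i\le M$ and $u\in U$. Let $g\to\infty$ so slowly with $N$ that $M\to\infty$ and $|U|\varepsilon_M\to0$.

A *line* is a set of labels obtained by varying one coordinate of $u$ and fixing everything else. A *cell of type $\tau$* is obtained by varying all $k$ coordinates of group $\tau$. Each input neuron is a ternary function of the label, and we use four kinds.

1. The indicator of each line. There are $pk/g=o(N)$ of these. Their span $E$ contains the indicator of every cell.

2. A function $f_{j,v}$ for each $0\le j\le d$ and $v\in U$. Assign the $g$ types to these functions as evenly as possible, and consider the cells of the assigned type.
   - On each cell containing none of the points $(i,v)$, the function is a constant, drawn independently from $\pi$.
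   - The cell containing $(i,v)$ has $k$ lines through that point, and they meet only there. The function is $+1$ on $n^+_{ij}$ of these lines and $-1$ on $n^-_{ij}$ others, except that it vanishes at $(i,v)$ itself. It is zero on the rest of the cell.

3. One function that is identically zero.

4. Enough functions with independent entries of law $\pi$ to bring the total to $N$.

The first three kinds number fewer than $N$ for large $N$, because $\alpha(\delta+4\varepsilon)<1$.

**Storage.** Let $e_{i,v}$ be the indicator of the label $(i,v)$. A line through $(i,v)$ with that point removed has indicator congruent to $-e_{i,v}$ modulo $E$. Therefore
$$f_{j,v}\equiv-\sum_i(n^+_{ij}-n^-_{ij})\,e_{i,v},\qquad f_{j,v}^2\equiv-\sum_i(n^+_{ij}+n^-_{ij})\,e_{i,v}\pmod E .$$

Indicators equal their squares, so $E$ lies in both field spaces. The space of fields $h$ thus contains a separate copy of the column space of $X$ for each $v\in U$. The same holds for $\theta$ and $Y$. Whatever the random constants, all outputs can be stored with probability at least $1-|U|\varepsilon_M$.

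The couplings of the zero input do not affect the fields. Choose them so that $|\mathbf J|=|\mathbf K|$. A common rescaling then gives the spherical constraints.

**Correlations.** Fix $r$ distinct patterns. Discard the following inputs:

- those of the first and third kinds;
- those $f_{j,v}$ for whose type two of the $r$ patterns share a cell;
- those $f_{j,v}$ for which one of the $r$ patterns lies in the cell of some $(i,v)$.

Two distinct patterns share a cell of at most one type, so the second item removes a fraction $O(r^2/g)$ of the $f_{j,v}$. The third removes a fraction at most $rgn^k/|U|$. In total $o(N)$ inputs are discarded, uniformly in the choice of patterns.

On the remaining inputs, the entries of the $r$ patterns are independent with law $\pi$. By Hoeffding's inequality, a given joint frequency among them deviates from its mean by more than $N^{-1/4}$ with probability at most $2e^{-\sqrt N}$, for large $N$. Take a union bound over the at most $(3p)^r$ choices of patterns and values. By the Borel-Cantelli lemma, (2) holds almost surely for all $r$. Fix one such realization. ∎

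## Appendix B: The inequality for biased outputs.

We prove Proposition 2. By symmetry we may assume $a\le1/2$. Perturb all coefficients of the $\ell_\mu$ so that they are algebraically independent. A small enough perturbation keeps every solvable strict system solvable. Put
$$P_\sigma=\{w:\sigma_\mu\ell_\mu(w)\ge0\text{ for all }\mu\},$$
so that $\Pr[P_\sigma=\emptyset]\le\varepsilon$.

**A distinguished solution.** Let $F_r$ be the span of the first $r$ coordinate vectors. For $P_\sigma\neq\emptyset$, let $r$ be the least index with $P_\sigma\cap F_r\ne\emptyset$. If $r=0$, put $v=0$. Otherwise $w_r$ does not vanish on the convex set $P_\sigma\cap F_r$, so it has a constant sign $e$ there. Let $v$ minimize $ew_r$ on that set. In both cases put $T=\{\mu:\ell_\mu(v)=0\}$.

Algebraic independence gives three facts about the restrictions of the $\ell_\mu$ to $F_r$:

- at most $r$ of them vanish at any point;
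- any $r$ of their gradients are linearly independent;
- the gradient of $w_r$ is not a combination of fewer than $r$ of their gradients.

The optimality conditions of linear programming now give $|T|=r$ and, for $r\ge1$,
$$e(w_r-v_r)=\sum_{\mu\in T}\lambda_\mu\sigma_\mu\ell_\mu(w)\quad\text{on }F_r,\qquad\text{all }\lambda_\mu>0.\tag{4}$$
So $v$ is unique, and neither $r$ nor $v$ changes when a constraint outside $T$ is deleted.

Let $A$ and $B$ count the indices in $T$ with $\sigma_\mu=-1$ and $\sigma_\mu=+1$ respectively. Set $A=B=0$ if $P_\sigma$ is empty. Always $A+B\le D$.

**Leaving one pattern out.** Let $v^\mu$ be the distinguished solution without constraint $\mu$, or $0$ if there is none. It is independent of $\sigma_\mu$, and $\ell_\mu(v^\mu)\ne0$ by the first fact above. If $P_\sigma\neq\emptyset$ and $\sigma_\mu\ell_\mu(v^\mu)<0$, then $\mu\in T$. With $x_\mu=\Pr[\ell_\mu(v^\mu)>0]$, this gives
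$$\mathbb EA\ge\sum_\mu[(1-a)x_\mu-\varepsilon],\qquad \mathbb EB\ge\sum_\mu[a(1-x_\mu)-\varepsilon].$$
Multiply the first inequality by $2a$ and the second by $2(1-a)$, and add. The unknown $x_\mu$ cancel, leaving
$$2p[a(1-a)-\varepsilon]\le D+(1-2a)\,\mathbb E(B-A).\tag{5}$$
This proves (3) for $a=1/2$. Assume from now on that $a<1/2$.

**Reversing the objective.** For $P_\sigma\neq\emptyset$, obtain $\sigma'$ from $\sigma$ by reversing the signs on $T$. If $r=0$, then $\sigma'=\sigma$. If $r\ge1$, then (4) shows that $v$ is the unique *maximizer* of $ew_r$ on $P_{\sigma'}\cap F_r$. In that case $(\sigma',r,e)$ determines $v$, hence $T$, hence $\sigma$. The map $\sigma\mapsto\sigma'$ is therefore at most $(2D+1)$-to-one.

With $z=(1-a)/a$ we have $\Pr(\sigma')=\Pr(\sigma)z^{B-A}$. Sum over $\sigma$, noting that those with $P_\sigma=\emptyset$ contribute at most one. This gives
$$\mathbb E\,z^{B-A}\le2D+2.$$
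By Jensen's inequality, $\mathbb E(B-A)\le\ln(2D+2)/\ln z$. Since $\ln z\ge2(1-2a)$, inserting this in (5) proves (3). ∎

## Appendix C: The replica formula at small activity.

At $\kappa=0$, put $t=\gamma/(1+\gamma)$ in the capacity formula of [2]. It becomes
$$\frac1{\alpha_{RS}}=\operatorname*{extr}_{t,l}\ \mathbb E\min\,[\,tU_1^2+(1-t)U_2^2\,].$$
Here $Z_1,Z_2$ are independent standard Gaussians. The minimum is over shifts $U_1,U_2$ for which the fields $h=Z_1+U_1$ and $\theta=\sqrt{1-a}\,(Z_2+l+U_2)$ lie in the closure of the region (1).

The expression is concave in $t$. A stationary value is therefore at least the value at $t=1/2$ with the same $l$. Keep only the constraint $\xi_0h+\theta\ge0$ for active outputs, and only $h+\theta\le0$ for inactive ones. With $Z$ standard Gaussian, this gives
$$\frac1{\alpha_{RS}}\ge\frac12\min_y\left[a\,\mathbb E(Z+y)_+^2+(1-a)\,\mathbb E(Z-y)_+^2\right].$$
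The minimum is the inverse of Gardner's capacity for biased outputs, and is asymptotic to $2a\ln(1/a)$ [3]. Hence $\alpha_{RS}\le(1+o(1))/[a\ln(1/a)]$, and the corresponding information content is bounded as $a\to0$.
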